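# Halfway to the Document: What Anchors Selects for Normalized TF-IDF and Smooth Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchors explains a text prediction by a shortest set of words that preserves it, with high probability, when the other words are deleted at random. Using a Gaussian approximation, Lopardo et al. (2023a) concluded that for linear classifiers on non-normalized TF-IDF, Anchors ranks words by coefficient times inverse document frequency. They conjectured extensions to normalized TF-IDF with an intercept and to differentiable classifiers. We show that both extensions fail, and we prove corrected versions for the exact precision. Up to quantified near-ties and exceptions, shortest anchors follow a ranking given by the gradient halfway between the anchor and the document. For normalized linear classifiers, the intercept tilts the ranking by an explicit term. We also show that polynomially many prefixes of tilted rankings always contain a nearly optimal anchor, with no assumption on the coefficients.

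## 1 INTRODUCTION

An explanation is useful only if we know which property of the model it reports. Anchors (Ribeiro et al., 2018) defines its output through a combinatorial problem with a probabilistic constraint, so this property is hard to read off the definition. Which words does Anchors select, in terms of the parameters of the model?

Lopardo et al. (2023a) studied this question for linear classifiers on non-normalized TF-IDF. Their main result (Propositions 6 and 7) says that words are selected by decreasing $\lambda_jv_j$, the product of the coefficient and the inverse document frequency (IDF). It concerns a Gaussian approximation of the precision, whose error grows with the ratio between the largest and smallest coefficients, and it restricts the intercept. They conjecture that the ranking persists under $\ell_2$ normalization for a range of nonzero intercepts (their Appendix A.9). They also conjecture that it extends to differentiable classifiers, with $\lambda$ replaced by the gradient at the document (their Section 5). Normalization matters in practice, since it is the default in `scikit-learn`.

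We address both conjectures for the exact precision. Section 2 recalls Anchors and gives a new description of its sampling. Section 3 states the main theorem, which is applied to linear classifiers in Section 4 and to neural networks in Section 5. Section 6 concludes.

**Contributions.** Like Lopardo et al., we consider exhaustive search and replacement by an out-of-dictionary token. In this setting:

- we couple the perturbed documents of all anchors so that word counts and their squares are linear in the same nonnegative variables (Proposition 1);
- we prove that shortest anchors of smooth classifiers follow an explicit ranking (Theorem 1), with a nearly optimal bound on the number of exceptions (Proposition 2);
- we obtain this ranking for normalized linear classifiers with any coefficients and any intercept (Corollary 1), and for smooth neural networks (Corollary 2);
- we show that the conjectured rankings can miss almost every word of the anchor (Proposition 3);
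- for normalized linear classifiers, we find in polynomial time an anchor of length $k+O(\sqrt{k\log d}+\log d)$ with vanishing loss of precision, where $k$ is the optimal length and $d$ the number of distinct words (Theorem 2).

All proofs are in the Appendix.

**Related work.** Theoretical analyses of text explainers include Mardaoui and Garreau (2021) for LIME and Lopardo et al. (2023b) for FRED. The latter again obtains the ranking by $\lambda_jv_j$, without normalization.

In formal explainability, shortest anchors are called minimum probabilistic sufficient reasons. They are hard to approximate for neural networks (Wäldchen et al., 2021) and for decision trees (Kozachinskiy, 2023). The closest result to ours is due to Subercaseaux et al. (2025). For linear threshold functions under the uniform distribution, they prove that sorting features by weight is exactly optimal, and they deduce an efficient algorithm. Their Lemma 1 already removes the Gaussian approximation and the intercept condition in the *non-normalized linear* case, and we claim no novelty there. Koriche et al. (2026) describe this as the main positive result to date. It does not cover normalization or neural networks, whose scores are not additive over words.

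We use several known ideas. Proposition 1 is an instance of reflection coupling (Lindvall, 1992). Excluding a small set of tolerances follows Subercaseaux et al. (2025). Parametric sweeps are standard in stochastic optimization (Nikolova et al., 2006), and our anti-concentration bound uses the antichain method of Erdős (1945). Gradients at the center of the cube also appear in the formula of Owen (1975) for the Banzhaf value.

## 2 ANCHORS FOR TEXT DATA

### 2.1 Setting and notation

The example $\xi$ has $b$ words, of which $d$ are distinct. Word $j\in[d]$ has multiplicity $m_j$ and IDF $v_j>0$. Set $m=\max_jm_j$ and $\kappa=v_{\max}/v_{\min}$. We identify a sub-document $x$ with its multiplicities $M_j=M_j(x)$. Its TF-IDF is $\varphi(x)=(v_jM_j)_j$, and its normalized TF-IDF is $\phi(x)=\varphi(x)/\|\varphi(x)\|$, with $\phi=0$ for the empty document.

We consider classifiers $f=\mathbf 1_{g>0}$ with $f(\xi)=1$ and

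$$g(x)=\sum_{j=1}^d\alpha_jM_j+h(T(x)),\qquad T(x)=\sum_{j=1}^d\big(M_jP_j+M_j^2R_j\big).\tag{1}$$

Here the $\alpha_j$ are arbitrary reals, and $P_j,R_j$ are vectors in a Euclidean space of any dimension. The $P_j$ can represent the first layer of a network, and the $R_j$ the squared norm used for normalization.

### 2.2 Precision and the algorithm

An *occurrence* is a pair $o=(j,i)$ with $1\le i\le m_j$. An *anchor* is a nonzero integer vector $A=(a_j)$ with $0\le a_j\le m_j$, identified with the set $\{(j,i):i\le a_j\}$. Its length is $|A|=\sum_ja_j$. Occurrences outside $A$ are called *free*.

Anchors deletes each free occurrence independently with probability $1/2$ (Lopardo et al., 2023a, Proposition 1). The resulting document $x^A$ has independent multiplicities $M_j\sim a_j+\mathrm{Bin}(m_j-a_j,1/2)$, and

$$\mathrm{Prec}(A)=\mathbb P\big(f(x^A)=1\big).$$

We use the same notation when $A$ is empty.

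Given a tolerance $\varepsilon$, a *shortest anchor* is an anchor of minimal length among those with $\mathrm{Prec}(A)\ge1-\varepsilon$. Its *margin* is $\mathrm{Prec}(A)-(1-\varepsilon)$. Exhaustive Anchors returns a shortest anchor of maximal precision. That precision is one of the $b$ numbers $\max_{|A|=k}\mathrm{Prec}(A)$. Hence the output has margin at least $\eta$ for all $\varepsilon$ outside a set of measure at most $b\eta$.

### 2.3 The sampling

The following construction lets us compare anchors directly, without approximating their precisions.

**Proposition 1 (Simultaneous sampling).** *The documents $x^A$ can all be defined on one probability space so that*

$$M_j(x^A)=m_j-\sum_{i>a_j}G_{j,i},\qquad M_j(x^A)^2=m_j^2-\sum_{i>a_j}(m_j+i-1)\,G_{j,i}.\tag{2}$$

*The variables $G_{j,i}$ do not depend on $A$ and are independent across words. They satisfy $G_{j,i}\ge0$, $\mathbb E G_{j,i}=1/2$ and $\sum_iG_{j,i}\le m_j$.*

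Thus **anchoring one more occurrence changes any quadratic function of its word count by a fixed number times a nonnegative random variable.** The proof is in Section A.1.

## 3 THE RANKING FOLLOWED BY EXHAUSTIVE ANCHORS

### 3.1 Scores and indices

For an anchor $A$, let $\bar T_A=\mathbb E\,T(x^A)$. Linearizing $h$ at $\bar T_A$ turns the contribution of word $j$ into $\mu_jM_j+\theta_jM_j^2$, where

$$\mu_j=\alpha_j+\langle\nabla h(\bar T_A),P_j\rangle,\qquad\theta_j=\langle\nabla h(\bar T_A),R_j\rangle.$$

**Definition 1 (Index).** The *score* and the *index* of the occurrence $(j,i)$ at $A$ are

$$s_{j,i}=\mu_j+\theta_j(m_j+i-1),\qquad
\pi_{j,i}(A)=\begin{cases}s_{j,i}&\text{if }\theta_j\le0,\\ \mu_j+\theta_j(3m_j-1)/2&\text{if }\theta_j>0.\end{cases}$$

When the scores increase along a word, the index is their average. Their spread is then at most $\zeta=\max_j(m_j-1)\max(\theta_j,0)$.

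We need smoothness only near typical values of $T$. Let $\rho$ be the largest diameter of the sets $\{zP_j+z^2R_j:z=0,\dots,m_j\}$. Fix $\ell\ge1$, and for an integer $n\ge1$ consider the following condition.

**Assumption $(S_n)$.** The function $h$ is differentiable, with $H$-Lipschitz gradient, on the set of points within distance $\rho(\sqrt{2d\ell}+n)$ of the convex hull of the $\bar T_A$.

Under $(S_n)$ we write $\omega_n=H\rho^2(\sqrt{2d\ell}+n)$. Neither the assumption nor $\omega_n$ involves the $\alpha_j$.

### 3.2 Main result

**Theorem 1 (Shortest anchors follow the index).** *Let $f$ be as in Eq. (1), and let $\ell\ge1$.*

*(i) Let $\delta\in(0,1]$ and $K=\lceil300m\ell/\delta^2\rceil$, and assume $(S_{3K})$. Let $A$ be any shortest anchor with margin at least $2e^{-\ell}$. Then there are $\tau\ge0$ and a set of fewer than $3K$ exceptional words such that every occurrence $o$ of every other word satisfies*

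$$o\notin A\ \Rightarrow\ \pi_o(A)\le\tau,\qquad o\in A\ \Rightarrow\ \pi_o(A)\ge\tau-\delta(\tau+\zeta)-12\,\omega_{3K}.\tag{3}$$

*(ii) Assume $(S_2)$, and that $R_j=0$ whenever $m_j\ge2$. For every anchor $A$, there is an anchor $B$ of the same length with $\mathrm{Prec}(B)\ge\mathrm{Prec}(A)-2b^2e^{-\ell}$ and*

$$\pi_o(B)\ge\pi_{o'}(B)-4\,\omega_2\qquad\text{for all }o\in B,\ o'\notin B.$$

Part (i) says that **Anchors keeps the occurrences whose index exceeds a threshold**, up to near-ties and a few words. It holds for anchors of any length. With $\ell=3\log(2b)$, it applies to the output of exhaustive Anchors for all $\varepsilon$ outside a set of measure $b^{-2}$, and there are $O(m\delta^{-2}\log(2b))$ exceptions.

Part (ii) has no exceptions. It covers smooth models on non-normalized TF-IDF, and normalized models when no word is repeated. If $A$ is a shortest anchor with margin at least $2b^2e^{-\ell}$, then $B$ is also a shortest anchor. Theorem 1 is proved in Section A.2.

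**Proposition 2 (Exceptions are necessary).** *For every small $\delta>0$, there are a model of the form (1), with $m=2$ and $H=\zeta=0$, and a tolerance $\varepsilon\in[0.03,0.05]$ with the following property. The selected anchor satisfies the assumptions of Theorem 1(i) with $\ell=O(\log(1/\delta))$, and for every $\tau$, Eq. (3) fails for $\Omega(\delta^{-2})$ words.*

The dependence on $\delta$ in part (i) is therefore optimal up to a logarithm. The proof is in Section A.3.

## 4 ANALYSIS ON LINEAR CLASSIFIERS

### 4.1 Non-normalized TF-IDF

For $g=\lambda^\top\varphi+\lambda_0$, take $\alpha_j=\lambda_jv_j$, $P_j=R_j=0$ and $h\equiv\lambda_0$. Then $H=0$. Letting $\ell\to\infty$ in Theorem 1(ii) shows that the $k$ occurrences with the largest $\lambda_jv_j$ maximize the exact precision among anchors of length $k$. This is the ranking of Lopardo et al. (2023a), in the exact form proved by Subercaseaux et al. (2025).

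**Remark 1.** Working with the exact precision matters even here. Take $\lambda_0=0$, one hundred words of weight $\lambda_jv_j=1$ and one word of weight $-40$, each occurring once. Let $\Phi$ be the standard normal distribution function. The Gaussian approximation gives precision $\Phi(10/5)>0.97$ to the negative word alone, and $\Phi(61/\sqrt{1699})<0.94$ to any positive word alone. At $\varepsilon=0.05$ it therefore selects the negative word, and it still does after a small perturbation making the weights distinct. So Proposition 7 of Lopardo et al., which is stated for this approximation, needs a further hypothesis.

### 4.2 Normalized TF-IDF

Now let $f=\mathbf 1_{\lambda^\top\phi+\lambda_0>0}$. On nonempty documents, $f=\mathbf 1_{g>0}$ with

$$g=S+\lambda_0\sqrt Q,\qquad S=\sum_j\lambda_jv_jM_j,\qquad Q=\sum_jv_j^2M_j^2.\tag{4}$$

This is Eq. (1) with $T=Q$. Write

$$\bar Q_A=\mathbb E\,Q(x^A)=\tfrac14\sum_jv_j^2\big\{(m_j+a_j)^2+m_j-a_j\big\}.$$

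**Corollary 1 (The intercept tilts the ranking).** *For any $\lambda$ and $\lambda_0$, the indices at $A$ are*

$$\pi^\theta_{j,i}=\lambda_jv_j+\theta v_j^2\times\begin{cases}m_j+i-1&\text{if }\theta\le0,\\(3m_j-1)/2&\text{if }\theta>0,\end{cases}\tag{5}$$

*with $\theta=\lambda_0/(2\bar Q_A^{1/2})$. Whenever $\sqrt{2d\ell}+n\le d/(4m^2\kappa^2)$, Assumption $(S_n)$ holds with*

$$\omega_n\le4m^5\kappa^5\,|\theta|v_{\min}^2\,\frac{\sqrt{2d\ell}+n}{d}.$$

In words, **a positive intercept favors rare and repeated words, and a negative intercept penalizes them.** For fixed $m,\kappa$ and $n=O(\sqrt{d\ell})$, the error $\omega_n$ is only an $O(\sqrt{\ell/d})$ fraction of the tilt term. The proof is in Section A.4.

The tilt cannot be ignored, even under the intercept condition $\lambda_0>-\gamma/2$ of Lopardo et al., where now $\gamma=\lambda^\top\phi(\xi)+\lambda_0$.

**Proposition 3 (Failure of the conjectured rankings).** *Fix $\varepsilon\in(0,1/2)$ and a sign. There is a sequence of documents without repeated words, with $v_j\in[1,2]$, and of normalized linear classifiers with intercepts of that sign, such that:*

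- *$|\lambda_0|<\gamma/2$ and $|\lambda_0|/\|\lambda\|\to0$;*
- *if $A$ is any shortest anchor and $A'$ consists of $|A|$ words with the largest $\lambda_jv_j$, then $|A\cap A'|/|A|\to0$ and $\mathrm{Prec}(A')\to1/2$.*

*For the positive sign, the same holds if $A'$ is chosen by decreasing $v_j\,\partial_jF(\varphi(\xi))$, where $F(y)=\lambda^\top y/\|y\|+\lambda_0$.*

Since $F$ is a differentiable score on non-normalized TF-IDF, this refutes both conjectures as statements about exhaustive Anchors. The proof is in Section A.5.

### 4.3 From rankings to anchors

Theorem 1 describes shortest anchors, but it does not construct them. For normalized linear classifiers we have a converse. A *tilted prefix* is an initial segment, possibly empty, of the occurrences sorted by decreasing $\pi^\theta$ for some $\theta$, where the occurrences of each word appear in their natural order.

**Theorem 2 (Tilted prefixes are nearly optimal).** *Let $d\ge2$, let $\lambda$ and $\lambda_0\ne0$ be arbitrary subject to $f(\xi)=1$, and let $N=|\{j\in[d]:\lambda_j\le0\}|$. One can list in polynomial time a family $\mathcal P$ of $O(b^3)$ tilted prefixes with the following property. For every anchor $A$ of length $k\le b/2$, some $B\in\mathcal P$ satisfies*

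$$|B|\le k+C\big(\sqrt{k\log d}+\log d\big),\qquad\mathrm{Prec}(B)\ge\mathrm{Prec}(A)-\mathrm{err},$$

*where*

$$\mathrm{err}=\begin{cases}Cd^{-2}&\text{if }\lambda_0>0,\\ C\min\{N^{-1/2},\ d^{-1/8}\log d\}&\text{if }\lambda_0<0,\end{cases}$$

*and $C$ depends only on $m$ and $\kappa$.*

The range $k\le b/2$ is that of Proposition 6 of Lopardo et al., but **the constant no longer depends on the coefficients.** If a fixed fraction of the words have nonpositive coefficients, the loss is $O(d^{-1/2})$. The proof is in Section A.6.

Theorem 2 yields an algorithm. Estimate the precision of each member of $\mathcal P$ to within $\eta$ by sampling, and return the shortest one whose estimate is at least $1-\varepsilon-\mathrm{err}-\eta$. This takes time polynomial in the input size and $1/\eta$. Suppose that shortest anchors have length $k\le b/2$. Then, with high probability, the output obeys the length bound above and has precision at least $1-\varepsilon-\mathrm{err}-2\eta$.

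## 5 ANCHORS ON NEURAL NETWORKS

Consider a network $F(y)=h(Wy)$ applied to $y=\varphi(x)$. The matrix $W$, with columns $W_j$, is the first layer, and $h$ contains all the biases and remaining layers. This is Eq. (1) with $\alpha_j=0$, $P_j=v_jW_j$ and $R_j=0$, so that $\rho=\max_jm_jv_j\|W_j\|$. Theorem 1(ii) with $\ell=\log(3b^2/\eta)$ gives the following statement.

**Corollary 2 (Midpoint gradient).** *Assume that $\nabla h$ is $H$-Lipschitz and that the selected anchor has margin $\eta>0$. Then there is a shortest anchor $B$ such that, with $\bar y=(\varphi(\xi)+\varphi(B))/2$,*

$$v_i\,\partial_iF(\bar y)\ \ge\ v_j\,\partial_jF(\bar y)-4H\rho^2\Big(\sqrt{2d\log(3b^2/\eta)}+2\Big)$$

*whenever word $i$ has an occurrence in $B$ and word $j$ has a free occurrence.*

So reweighting the gradient by the IDF is correct, but **the gradient must be taken halfway between the anchor and the document.** For example, suppose that the first layer averages bounded embeddings, so that $\rho=O(1/d)$, and that $H$ and $\|\nabla h\|$ are of order one. The natural scale of the indices is then $1/d$, while the error term is $O(d^{-3/2}\sqrt{\log(3b^2/\eta)})$. For networks with large curvature, the bound may be uninformative.

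Networks on normalized TF-IDF fall under Theorem 1(i), with $T=(W\varphi,Q)$.

## 6 CONCLUSION

We described the words selected by exhaustive Anchors, using the exact precision, for smooth classifiers with arbitrary linear coefficients. The ranking by $\lambda_jv_j$ is a special case. Normalization adds a tilt, and for nonlinear models the relevant gradient is at the mean perturbed document.

Our constants are not optimized, and the bounds are mainly informative for long documents. We did not analyze the beam search of the default implementation, and we report no experiments. We do not know whether the exponent $1/8$ in Theorem 2 can be replaced by $1/2$.

# Appendix

**Organization of the Appendix.** Section A proves the results in the order in which they were stated. It relies on three lemmas, which are stated and proved in Section B.

## A PROOFS

### A.1 Proof of Proposition 1: Simultaneous sampling

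Fix a word $j$, and let $p_i$ be the mass function of $i+\mathrm{Bin}(m_j-i,1/2)$. We build a Markov chain $Y_0,\dots,Y_{m_j}$ with $Y_i\sim p_i$, starting from $Y_0\sim p_0$.

Let $i\ge1$ and $n=m_j+i-1$. The law $p_i$ is symmetric and unimodal about $(n+1)/2$. Hence $p_i(n-z)=p_i(z+1)$, and this is at least $p_i(z)$ when $z<n/2$. Pascal's rule gives

$$p_{i-1}(z)=\tfrac12\big(p_i(z)+p_i(z+1)\big)=\tfrac12\big(p_i(z)+p_i(n-z)\big).$$

If $Y_{i-1}=z<n/2$, set $Y_i=n-z$ with probability

$$\frac{p_i(n-z)-p_i(z)}{p_i(n-z)+p_i(z)}.$$

In all other cases set $Y_i=Y_{i-1}$. This moves mass $(p_i(n-z)-p_i(z))/2$ from $z$ to $n-z$, so $Y_i\sim p_i$.

Put $G_{j,i}=Y_i-Y_{i-1}\ge0$. Either $G_{j,i}=0$ or $Y_i+Y_{i-1}=n$, so in both cases $Y_i^2-Y_{i-1}^2=nG_{j,i}$. Since $\mathbb EY_i=(m_j+i)/2$, we have $\mathbb EG_{j,i}=1/2$. Since $Y_{m_j}=m_j$, we have $\sum_iG_{j,i}\le m_j$. Run independent chains for the different words and set $M_j(x^A)=Y_{a_j}$. Eq. (2) follows by telescoping. ∎

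### A.2 Proof of Theorem 1: Shortest anchors follow the index

**Part (i).** All scores and indices are taken at $A$. We show that if Eq. (3) failed for many words, an exchange would produce a shorter valid anchor.

For a word with a free occurrence, its *entry value* is the largest index of its free occurrences. Its *entry block* is $\{(j,a_j+1)\}$ if $\theta_j\le0$, and the set of all its free occurrences otherwise.

For a word with an anchored occurrence, its *exit value* is the smallest index of its anchored occurrences. Its *exit block* is $\{(j,a_j)\}$ if $\theta_j\le0$, and the set of all its anchored occurrences otherwise.

Scores are monotone along each word. Therefore the average score of an entry block is at least the entry value, and the average score of an exit block is at most the exit value. Within a block, each score is within $\zeta$ of the average.

Let $\tau$ be the $K$-th largest entry value if it exists and is positive, and let $\tau=0$ otherwise. Fewer than $K$ words have entry value above $\tau$. Set $\nu=\delta(\tau+\zeta)+12\omega_{3K}$, and call a word *low* if its exit value is less than $\tau-\nu$. It suffices to show that at most $2K$ words are low. Suppose that at least $2K+1$ are.

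If $\tau>0$, let $J$ be a union of entry blocks of words with entry value at least $\tau$, chosen so that $K-m<|J|\le K$. This is possible because there are at least $K$ such blocks, each of size between $1$ and $m$. If $\tau=0$, let $J=\emptyset$.

At least $K+1$ low words are not used in $J$. From at most $K+1$ of them, form a union $I$ of exit blocks with $K<|I|\le K+m$. Then $B=(A\setminus I)\cup J$ is a nonempty anchor, it is shorter than $A$, and $|I|+|J|\le3K$.

Use the coupling of Proposition 1. By Eq. (2) and Lemma 2, with probability at least $1-e^{-\ell}$,

$$g(x^B)-g(x^A)\ge\Delta-3K\omega_{3K},\qquad\Delta=\sum_{o\in J}s_oG_o-\sum_{o\in I}s_oG_o.$$

Lower the scores in each block of $J$ by a constant so that their average is $\tau$. Raise those in each block of $I$ by a constant so that their average is $\tau-\nu$. Since $G_o\ge0$, this cannot increase $\Delta$.

The new scores have absolute value at most $\tau+\zeta+\nu\le2\nu/\delta$. Their signed sum is

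$$\tau|J|-(\tau-\nu)|I|\ge\nu K-2m\tau.$$

We have $\tau\le\nu/\delta$ and $m\ell\le\delta^2K/300$. So Lemma 1 gives, with probability at least $1-e^{-\ell}$,

$$\Delta\ge\frac{\nu K}2-m\tau-\frac{2\nu}\delta\big(\sqrt{3mK\ell}+m\ell\big)\ge\nu K\Big(\frac12-\frac1{300}-\frac15-\frac2{300}\Big)\ge\frac{\nu K}4\ge3K\omega_{3K}.$$

Thus $\mathrm{Prec}(B)\ge\mathrm{Prec}(A)-2e^{-\ell}\ge1-\varepsilon$. This contradicts the minimality of $A$.

**Part (ii).** Here $T=\sum_jM_j(P_j+R_j)$ with $\|P_j+R_j\|\le\rho$. At an anchor $B$, all occurrences of word $j$ have the same score and index, which we denote by $\pi_j(B)$.

A *swap* frees one occurrence of a word $i$ and anchors one occurrence of another word $j$. Its *gap* is $\pi_j(B)-\pi_i(B)$. Starting from $A$, perform a swap of largest gap as long as that gap exceeds $4\omega_2$.

*Each swap loses at most $e^{-\ell}$ in precision.* Couple the two perturbed documents by giving the freed occurrence the coin of the newly anchored one, and keeping all other coins. The documents then either coincide or differ by the replacement of one occurrence of $i$ with one of $j$. On the event of Lemma 2, such a replacement increases $g$ by at least the gap minus $2\omega_2$, which is positive.

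*There are at most $2b^2$ swaps.* Let $\Gamma=H\rho^2d$. Since $\|\bar T_B-\bar T_{B'}\|\le\rho d$, the index of a word varies by at most $\Gamma$ between any two anchors. A swap with gap above $2\Gamma$ therefore has $\pi_j(A)>\pi_i(A)$. It strictly decreases the sum of the ranks, for $\pi(A)$, of the anchored occurrences. So after at most $b^2$ swaps we have either stopped or reached an anchor $B_0$ whose gaps are all at most $2\Gamma$. If $\Gamma=0$, the process stops there.

Otherwise, let $\Psi(B)=\sum_j\alpha_j\mathbb EM_j(x^B)+h(\bar T_B)$. Taylor's formula gives

$$\Big|\Psi(B')-\Psi(B)-\tfrac12\sum_{o\in B'\setminus B}\pi_o(B)+\tfrac12\sum_{o\in B\setminus B'}\pi_o(B)\Big|\le\tfrac H2\|\bar T_{B'}-\bar T_B\|^2.$$

A swap moves $\bar T$ by at most $\rho$, so it increases $\Psi$ by at least $2\omega_2-H\rho^2/2\ge\frac32H\rho^2$. On the other hand, every $B'$ with $|B'|=|B_0|$ satisfies

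$$\Psi(B')-\Psi(B_0)\le b\Gamma+\tfrac12H\rho^2d^2\le\tfrac32H\rho^2b^2.$$

Hence at most $b^2$ further swaps occur. The final anchor has both required properties. ∎

### A.3 Proof of Proposition 2: Exceptions are necessary

Let $n=\lfloor(10\delta)^{-2}\rfloor$. Take $n$ *double* words, with $m_j=2$, each contributing $3M_j-M_j^2$ to $g$. Take $n$ *single* words, with $m_j=1$, each contributing $(1+2\delta)M_j$. This is Eq. (1) with $h$ affine. The indices are $1$ and $0$ for a double word, and $1+2\delta$ for a single word.

An unanchored double word has a contribution with mean $3/2$ and variance $3/4$. Once it has an anchored occurrence, it contributes exactly $2$.

Let $A_0$ contain one occurrence of each double word, and choose the constant term so that $\mathbb Eg(x^{A_0})=\sqrt n$. Then $g(\xi)>0$. By the central limit theorem, $\mathrm{Prec}(A_0)\to\Phi(2)>0.97$ as $\delta\to0$.

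Now consider an anchor of length at most $n$ that meets $n_1\le n/2$ double words. It contains at most $n-n_1$ single words. The mean of $g$ is then at most $\sqrt n+\delta n\le1.1\sqrt n$, and its variance is at least $\frac34(n-n_1)+\frac14n_1\ge n/2$. The summands are independent and uniformly bounded, so by the Berry–Esseen theorem the precision is at most $\Phi(1.1\sqrt2)+o(1)<0.95$.

Thus, for small $\delta$ and every $\varepsilon\in[0.03,0.05]$, each shortest anchor meets more than $n/2$ double words and omits more than $n/2$ single words. If $\tau<1+2\delta$, these single words violate Eq. (3). Otherwise $(1-\delta)\tau>1$, and these double words violate it.

Finally, by Section 2.2, some $\varepsilon$ in this interval gives margin at least $0.01/b$. As $b=3n$, we may take $\ell=\log(600n)$. ∎

### A.4 Proof of Corollary 1: The intercept tilts the ranking

We have $\alpha_j=\lambda_jv_j$, $P_j=0$, $R_j=v_j^2$ and $h(Q)=\lambda_0\sqrt Q$. Hence $\theta_j=\theta v_j^2$, which gives Eq. (5).

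Moreover $\rho\le m^2v_{\max}^2$, and $\bar Q_B\ge dv_{\min}^2/2$ for every $B$. Under the stated condition, the set in $(S_n)$ therefore lies in $[dv_{\min}^2/4,\infty)$. On that interval,

$$|h''|\le\frac{2|\lambda_0|}{d^{3/2}v_{\min}^3}\le\frac{4m\kappa|\theta|}{dv_{\min}^2},$$

because $|\lambda_0|=2|\theta|\bar Q_A^{1/2}\le2|\theta|mv_{\max}\sqrt d$. Substituting into the definition of $\omega_n$ gives the bound. ∎

### A.5 Proof of Proposition 3: Failure of the conjectured rankings

Here and in Section A.6 we use the following identity. For $r>0$ and $\theta=\lambda_0/(2r)$, Eq. (4) reads

$$g=Z-\theta\big(\sqrt Q-r\big)^2,\qquad Z=S+\theta(Q+r^2).\tag{6}$$

Let $\sigma\in\{-1,1\}$ be the chosen sign, $\lambda_0=2\sigma\sqrt d$ and $n=\lfloor d^{3/4}\rfloor$, with $d\to\infty$. The document has three kinds of words.

| Kind | Number | $v_j^2$ | $\lambda_jv_j$ |
|---|---|---|---|
| ordinary | $d-2n-1$ | $2$ | $14$ |
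| special | $2n$ | $2+\sigma$ | $13.5$ |
| negative | $1$ | $2$ | $-w_0$ |

Take $r=\sqrt d$, so that $\theta=\sigma$. In $Z$, an ordinary word has weight $s=14+2\sigma$, and a special word has weight $s+1/2$. Choose $w_0$ so that $Z$ has mean zero when the negative word and $n$ special words are anchored. Then

$$w_0=(7+2\sigma)d+O(n),\qquad S(\xi)=(7-2\sigma)d+O(n),\qquad Q(\xi)=2d+O(n).$$

It follows that $\gamma/\sqrt d\to(7-2\sigma)/\sqrt2+2\sigma>4$, and that $\|\lambda\|\ge w_0/\sqrt2$. This proves the first claim for large $d$.

Consider an anchor of length at most $2n$, with $n_1$ ordinary and $n_2$ special words. Condition on the negative word being present. Then $Z$ and $Q$ have variance $O(d)$, and $\mathbb EQ=d+O(n)$. Hence

$$\mathbb E(\sqrt Q-\sqrt d)^2\le\mathbb E(Q-d)^2/d=O(\sqrt d).$$

Uniformly over such anchors, we obtain

$$\mathbb E\Big|g-\tfrac12\big[sn_1+(s+\tfrac12)(n_2-n)\big]\Big|=O(\sqrt d).\tag{7}$$

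Deleting the negative word increases $g$ by $w_0+O(\sqrt d)$. In its absence, the document is therefore accepted with probability tending to one.

From now on, constants may depend on $\varepsilon$. By Eq. (7) and Markov's inequality, $n+O(\sqrt d)$ special words reach precision $1-\varepsilon$. So a shortest anchor has $n_1+n_2\le n+O(\sqrt d)$.

The negative word is present with probability at least $1/2$, so a shortest anchor has conditional acceptance probability at least $1-2\varepsilon>0$. Eq. (7) then forces

$$(s+\tfrac12)(n_1+n_2-n)-\tfrac12n_1\ge-O(\sqrt d).$$

Combining the two inequalities gives $n_1=O(\sqrt d)$ and $|A|=n+O(\sqrt d)$.

The set $A'$ contains only ordinary words, so $|A\cap A'|/|A|\to0$. For $A'$, the centering term in Eq. (7) is $-n/4+O(\sqrt d)$. Its conditional acceptance probability tends to zero, and $\mathrm{Prec}(A')\to1/2$.

Finally, $v_j\partial_jF(\varphi(\xi))$ is proportional to $\lambda_jv_j-v_j^2S(\xi)/Q(\xi)$, with a positive factor independent of $j$. For $\sigma=1$, this expression tends to $9$ for ordinary words and to $6$ for special words, and it is negative for the negative word. So this ranking also starts with the ordinary words. ∎

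The ties in this example are inessential. Slightly lowering the coefficients makes them distinct and changes no prediction on sub-documents.

### A.6 Proof of Theorem 2: Tilted prefixes are nearly optimal

**Conventions.** After rescaling, we may assume $|\lambda_0|=1$ and $v_{\min}=1$. All constants depend only on $m$ and $\kappa$, and $C$ may change from line to line. We may assume that $d$ is large, since otherwise the theorem holds by increasing $C$. Set

$$\ell=2\log d,\qquad q=\big\lceil C_1(\sqrt{k\ell}+\ell)\big\rceil,\qquad n=k+q\le3b/4.$$

By choosing $C_1$ large, we make

$$\big(\sqrt{(2k+q)\ell}+\ell\big)/q\quad\text{smaller than any prescribed constant.}\tag{8}$$

We work under the coupling of Proposition 1. We apply Lemma 1 a bounded number of times, always with deterministic coefficients, and argue on the intersection of the resulting events. This intersection has probability at least $1-Cd^{-2}$.

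For $o=(j,i)$, let $u_o=v_j^2(m_j+i-1)\in[1,C]$. The score of $o$ at tilt $\theta$ is $s_o=\lambda_jv_j+\theta u_o$. With $Z$ as in Eq. (6), Eq. (2) gives

$$Z(x^B)-Z(x^A)=\sum_{B\setminus A}s_oG_o-\sum_{A\setminus B}s_oG_o.\tag{9}$$

The same formula holds for $Q$, with $u_o$ in place of $s_o$. In particular, for each of the boundedly many sets $D$ used below,

$$\bar Q_D=Q(\xi)-\tfrac12\sum_{o\notin D}u_o\in[d/2,Cd],\qquad|Q(x^D)-\bar Q_D|\le C\sqrt{d\ell}.\tag{10}$$

**The family $\mathcal P$.** Let $\theta$ range over the open half-line with the sign of $\lambda_0$. For $\theta>0$ we sort words, listing the occurrences of each word consecutively. For $\theta<0$ we sort occurrences. The indices are affine in $\theta$, and items with identical index functions are kept in a fixed order.

At each crossing, pass from the previous order to the next by adjacent transpositions of tied items. Every intermediate order is sorted at that value of $\theta$. Each pair is transposed at most once, so this *sweep* has $O(b^2)$ orders. Let $\mathcal P$ be the set of all their prefixes.

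**Case (I): $\lambda_0=1$.** Let $r=1/(2\theta)$, and follow the prefix $B$ of length $n$ along the sweep. The quantity $\bar Q_B-r^2$ goes from $-\infty$ to positive values. It is continuous except for jumps of size at most $C$ at transpositions. We can therefore fix $\theta$ and $B$ with $|\bar Q_B-r^2|\le C$. By Eqs. (6) and (10),

$$g(x^B)\ge Z(x^B)-C\theta\ell,\qquad g(x^A)\le Z(x^A).\tag{11}$$

Since $n\le3b/4$, we have $Q(\xi)-r^2\ge b/8-C$, while $Q(\xi)\le Cb$. As $g(\xi)>0$, there is a constant $c_0>0$, independent of $C_1$, such that

$$Z(\xi)\ge\theta\big(\sqrt{Q(\xi)}-r\big)^2\ge c_0\theta b.\tag{12}$$

Let $\tau$ be the smallest index in $B$, and let $e_o=s_o-\pi_o^\theta$. Then $|e_o|\le C\theta$. Along each word, the $e_o$ increase and sum to zero. Their sum is thus nonnegative on a final segment of a word and nonpositive on an initial segment. All words but at most one lie entirely inside or entirely outside $B$. Hence

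$$\sum_{B\setminus A}e_o-\sum_{A\setminus B}e_o\ge-C\theta,\qquad\sum_{o\notin B}e_o\le C\theta.$$

*Suppose that $\tau\ge c_0\theta$.* We have $s_o\ge\tau+e_o$ on $B$, $s_o\le\tau+e_o$ outside $B$, and $|\tau+e_o|\le C\tau$. Eq. (9), Lemma 1 and Eq. (8) give

$$Z(x^B)-Z(x^A)\ge\tau\Big(\frac q2-C\sqrt{(2k+q)\ell}-C\ell\Big)\ge\frac{\tau q}4\ge\frac{c_0C_1}4\,\theta\ell.$$

For $C_1$ large, Eq. (11) yields $g(x^B)\ge g(x^A)$.

*Suppose that $\tau<c_0\theta$.* Then $s_o\le c_0\theta+e_o$ outside $B$. By Lemma 1,

$$Z(\xi)-Z(x^B)=\sum_{o\notin B}s_oG_o\le\tfrac12c_0\theta b+C\theta\sqrt{d\ell}.$$

Together with Eqs. (11) and (12), this gives $g(x^B)>0$ for large $d$.

In both situations, $\mathrm{Prec}(B)\ge\mathrm{Prec}(A)-Cd^{-2}$.

**Case (II): $\lambda_0=-1$.** Now $f=\mathbf 1_{g>0}$ on the empty document as well. The score $g$ is nonincreasing in $M_j$ when $\lambda_j\le0$. Removing these words from $A$ therefore does not lower its precision. We do so and redefine $k$, $q$ and $n$ accordingly, allowing $A=\emptyset$.

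*Step 1: greedy sets.* Write $\theta=-t$ and $s_o^t=\lambda_jv_j-tu_o$. Call $D\in\mathcal P$ *$t$-greedy* if it maximizes $\sum_{o\in D}s^t_o$ among all sets of at most $n$ occurrences. Such a set has a threshold $\tau\ge0$ with $s^t_o\ge\tau$ on $D$ and $s^t_o\le\tau$ outside $D$, where $\tau=0$ unless $|D|=n$.

If $|D|=n$, Lemma 1 and Eq. (8) give $\sum_{D\setminus A}G_o-\sum_{A\setminus D}G_o\ge q/4$. In all cases, Eq. (9) at tilt $-t$ therefore yields

$$Z(x^D)-Z(x^A)\ge\frac{\tau q}4+\sum_{D\setminus A}(s^t_o-\tau)G_o\ge0.\tag{13}$$

Let $t_0=1/(2\bar Q_A^{1/2})$ and $\hat t=1/(2Q(x^A)^{1/2})$. By Eq. (10), $|\hat t-t_0|\le w$, where $w=C_2\sqrt\ell/d$ for a suitable constant $C_2$. For large $d$ we have $3w<t_0/2$.

Suppose that for some $t$ with $|t-t_0|\le3w$, there is a $t$-greedy $D$ with $|\bar Q_D-\bar Q_A|>C_3\sqrt{d\ell}$. For $r=1/(2t)$ we have $|r-\bar Q_A^{1/2}|\le C\sqrt\ell$. If $C_3$ is large, Eq. (10) gives

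$$\big|\sqrt{Q(x^D)}-r\big|\ge\big|\sqrt{Q(x^A)}-r\big|.$$

Eqs. (6) and (13) then imply $g(x^D)\ge g(x^A)$, and $D$ proves the theorem. We may therefore assume that

$$|\bar Q_D-\bar Q_A|\le C_3\sqrt{d\ell}\quad\text{for every $t$-greedy $D$ with }|t-t_0|\le3w.\tag{14}$$

*Step 2: choice of $B$.* As $t$ increases from $t_0-w$ to $t_0+w$, we can follow $t$-greedy sets that change by at most two occurrences at a time. Indeed, away from critical values, take the prefix of length $\min(n,|\{o:s_o^t>0\}|)$. At a critical value, perform the transpositions of the sweep and then drop the occurrences of score zero one by one.

If $\bar Q_D\le\bar Q_A$ at the start of this path, let $(t,B)$ be its start. Otherwise, if $\bar Q_D\ge\bar Q_A$ at its end, let $(t,B)$ be its end. In the remaining case, choose an intermediate $(t,B)$ with $|\bar Q_B-\bar Q_A|\le C$. In all three cases $(t,B)$ is deterministic, and

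$$(t-\hat t\,)(\bar Q_B-\bar Q_A)\ge-Cw.$$

Let $p=|A\triangle B|$. By Lemma 1, $Q(x^B)-Q(x^A)$ is within $C(\sqrt{p\ell}+\ell)$ of $\bar Q_B-\bar Q_A$. Concavity of the square root gives

$$\begin{aligned}g(x^B)-g(x^A)&\ge Z(x^B)-Z(x^A)+(t-\hat t\,)\big(Q(x^B)-Q(x^A)\big)\\&\ge Z(x^B)-Z(x^A)-Cw\big(\sqrt{p\ell}+\ell\big).\end{aligned}\tag{15}$$

Let $\tau$ be the threshold of $B$. Since $p\le2k+q$, Eqs. (8), (13) and (15) give $g(x^B)\ge g(x^A)$ if $\tau\ge w$. In that case we are done.

*Step 3: small threshold.* Assume $\tau<w$, and let $B^+=\{o:s_o^{t+2w}>0\}$, which belongs to $\mathcal P$. Since $u_o\ge1$, every $o\in B^+$ has $s_o^t>2w$. Hence $B^+\subseteq B$, and $B^+$ is $(t+2w)$-greedy.

Apply Eq. (14) to $B$ and $B^+$, and use $1\le u_o\le C$. This gives

$$|B\setminus B^+|\le C\sqrt{d\ell},\qquad|A\setminus B|\le C|B\setminus A|+C\sqrt{d\ell}.$$

With $p'=|B^+\setminus A|$, it follows that $p\le C(p'+\sqrt{d\ell})$. Each occurrence in $B^+\setminus A$ has $s_o^t-\tau>w$. By Eqs. (13) and (15) and Lemma 1,

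$$g(x^B)-g(x^A)\ge w\Big(\frac{p'}2-C\sqrt{p'\ell}-C\ell-Cd^{1/4}\ell^{3/4}\Big)\ge-y,\qquad y=C\ell^{5/4}d^{-3/4}.$$

The last inequality uses $p'/2-C\sqrt{p'\ell}\ge-C^2\ell/2$ and $\ell\le d$. Therefore

$$\mathrm{Prec}(B)\ge\mathrm{Prec}(A)-\mathbb P\big(0<g(x^A)\le y\big)-Cd^{-2}.$$

By Lemma 3, the probability on the right is at most $C\ell^{5/8}d^{-1/8}$. It is also at most $CN^{-1/2}$, because $y\sqrt d\le1$ for large $d$. ∎

## B TECHNICAL RESULTS

### B.1 Concentration

**Lemma 1 (Deviations of weighted gains).** *Let $O$ be a fixed set of occurrences, and let $c_o$ be fixed reals with $|c_o|\le\Lambda$. With probability at least $1-e^{-\ell}$,*

$$\sum_{o\in O}c_oG_o\ge\frac12\sum_{o\in O}c_o-\Lambda\big(\sqrt{m|O|\ell}+m\ell\big).$$

*The corresponding upper bound follows by changing signs.*

*Proof.* Group the terms by word. The resulting variables $X_j$ are independent and satisfy $|X_j|\le\Lambda m$. Moreover,

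$$\sum_j\mathbb EX_j^2\le\Lambda m\sum_j\mathbb E|X_j|\le\Lambda^2m|O|/2=:V.$$

By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), their sum falls below its mean by more than $\sqrt{2V\ell}+\Lambda m\ell/3$ with probability at most $e^{-\ell}$. ∎

**Lemma 2 (Local linearization).** *Assume $(S_n)$, and compute $\mu_j,\theta_j$ at an anchor $A$. With probability at least $1-e^{-\ell}$, the multiplicities $M_j$ of $x^A$ have the following property. For every sub-document $x'$ whose multiplicities $M_j'$ differ from $M_j$ for at most $n$ words,*

$$\Big|g(x')-g(x^A)-\sum_j\big[\mu_j(M_j'-M_j)+\theta_j(M_j'^2-M_j^2)\big]\Big|\le n\,\omega_n.$$

*Proof.* Let $X=\|T(x^A)-\bar T_A\|$. By independence, $\mathbb EX^2\le d\rho^2/2$. Changing one multiplicity changes $X$ by at most $\rho$. The bounded differences inequality (Boucheron et al., 2013, Theorem 6.2) gives, with probability at least $1-e^{-\ell}$,

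$$X\le\mathbb EX+\rho\sqrt{d\ell/2}\le\rho\sqrt{2d\ell}.$$

The segment from $T(x^A)$ to $T(x')$ has length at most $n\rho$. On the above event, $\|\nabla h-\nabla h(\bar T_A)\|\le H\rho(\sqrt{2d\ell}+n)$ along this segment. Integrating along it gives the claim. ∎

### B.2 Anti-concentration

**Lemma 3 (Small values of the normalized score).** *Let $g$ be as in Eq. (4), with $\lambda_0=-1$ and $v_{\min}=1$. Let $|A|\le b/2$ and $y>0$. Then*

$$\mathbb P\big(0<g(x^A)\le y\big)\le C\big(d^{-1/2}+y^{1/2}d^{1/4}\big).$$

*If $N\ge1$ words with $\lambda_j\le0$ have a free occurrence, this probability is also at most $C(1+y\sqrt d)N^{-1/2}$. The constant $C$ depends only on $m$ and $\kappa$.*

*Proof.* A subset of $\{0,1\}^n$ whose chains have at most $s$ elements is a union of at most $s$ antichains. By Sperner's theorem, its uniform measure is at most $s/\sqrt n$ (Erdős, 1945).

At least $d/(2m)$ words have a free occurrence. Choose one free occurrence of each, and condition on all other coins. The chosen coins $X_j$ are independent uniform bits, and

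$$g=S_0+\sum_j\alpha_jX_j-\sqrt Q,\qquad Q=Q_0+\sum_j\beta_jX_j\le Cd,$$

with $\alpha_j=\lambda_jv_j$ and $\beta_j\ge1$. Put $t(Q)=1/(2\sqrt Q)$, with $t(0)=\infty$. For $Q<Q'$,

$$t(Q')(Q'-Q)\le\sqrt{Q'}-\sqrt Q\le t(Q)(Q'-Q).$$

Let $t^*$ be a median of the ratios $\alpha_j/\beta_j$, and let $z>0$. We split the event $\{0<g\le y\}$ into three parts.

1. On the part where $t(Q)\le t^*-z$, condition also on the coins with $\alpha_j/\beta_j<t^*$. At least half of the coins remain. Two comparable points $X<X'$ of this part satisfy $g(X')-g(X)\ge(t^*-t(Q))(Q'-Q)\ge z$. So chains have at most $1+y/z$ elements.
2. On the part where $t(Q)\ge t^*+z$, condition instead on the coins with $\alpha_j/\beta_j>t^*$. Comparable points satisfy $g(X')-g(X)\le(t^*-t(Q'))(Q'-Q)\le-z$. The same bound on chains holds.
3. On the part where $|t(Q)-t^*|<z$, the variable $Q$ lies in an interval of length at most $Czd^{3/2}$, because $|t'(Q)|\ge d^{-3/2}/C$. So chains have at most $1+Czd^{3/2}$ elements.

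The total probability is at most $Cd^{-1/2}(1+y/z+zd^{3/2})$. Choosing $z=y^{1/2}d^{-3/4}$ proves the first bound.

For the second bound, leave unconditioned only the chosen coins of the $N$ words with $\lambda_j\le0$. Turning on any of them lowers $g$ by at least $1/(C\sqrt d)$. Chains in the event therefore have at most $1+Cy\sqrt d$ elements, and the bound follows. ∎
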